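# The Minimax Loss of Emulating an Expert Projective Cone Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

A projective cone scheduler ranks service configurations by a bilinear function of the configuration and the backlog. Master showed that an unknown scheduler of this kind can be emulated online with total loss $O(D\ln(T)\sqrt{T\ln n})$, where $n$ is the number of queues, $T$ is the horizon, and $D$ is the $\ell_\infty$ diameter of the configuration set. Recent results in online inverse optimization improve this to $O(D\sqrt n\ln n)$. We determine the optimal order. We give a deterministic algorithm whose total loss is $O(D\sqrt n)$ for every horizon and every arrival process. We also show that every algorithm, even a randomized one, can be forced to lose $\Omega(D\sqrt n)$ within $n$ time slots on one fixed configuration set. The upper bound tolerates an imperfect expert and approximate maximization. Our algorithm is a minimax recursion, and we do not obtain a polynomial running time.

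## 1. Introduction

The person who runs a processing system can often make good scheduling decisions without being able to state the objective behind them. One way to automate such a system is to watch these decisions and learn to reproduce them. The learner pays for its errors along the way, so it is natural to ask how large the total payment must be.

Master [1] posed this problem for projective cone scheduling (PCS) [2], where the expert is described by a symmetric matrix with $p=n(n+1)/2$ free entries. Building on [3], he used multiplicative weights to obtain total loss $O(D\sqrt{T\ln n})$ for a known horizon, with an extra factor $\ln T$ for an unknown horizon. In this paper we show that the minimax total loss is $\Theta(D\sqrt n)$ for all $T\ge n$, whether or not the horizon is known.

The problem is an instance of online inverse linear optimization, which has advanced considerably since [1]. In dimension $d$ with Euclidean normalization, Gollapudi et al. [4] obtained regret $O(d\ln T)$, and Cai et al. [5] gave an efficient algorithm with regret $O(d)$. Sakaue [6] reached the optimal order $\sqrt d$. Gupta et al. [7] attained it deterministically in polynomial time, and Zhou [8] reduced the work per round. In PCS the feedback vectors have Euclidean norm $G=O(D\sqrt n)$ and $d=p$, so these results give $O(Dn^{3/2})$.

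The closest earlier result is due to Sakaue [9]. For parameters in the simplex he bounds the linearized regret by $O(G\ln(d+1))$, which gives total loss $O(D\sqrt n\ln n)$ here. This is the best previous bound that we know. He also shows that the logarithm is necessary for online convex optimization on the simplex when only a Euclidean bound on the feedback is assumed. We remove it by using the fact that each column of the feedback matrix is bounded entrywise. Our lower bound shows that nothing further can be removed. It does not follow from the standard lower bounds [6, 7], which offer a different action set in each round.

Several of our tools are borrowed. Subtracting a fraction of the absolute loss from the linear loss appears in [9]. Symmetrization and chaining with a negative offset follow Rakhlin and Sridharan [10]. Covering a class by guessing where an online learner errs is an idea of Ben-David, Pál and Shalev-Shwartz [11], and trading errors for abstentions was studied by Sayedi, Zadimoghaddam and Blum [12]. Our auxiliary learners are relatives of the $p$-norm and second-order perceptrons [13, 14]. The new ingredient is a hierarchy of abstaining learners, each of which splits the columns of the unknown matrix at a random threshold.

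Section 2 describes the model. Section 3 gives the algorithms and their guarantees, using a martingale bound that is proved in Section 4. Section 5 contains the lower bound. We discuss extensions in Section 6 and open questions in Section 7.

## 2. Projective Cone Scheduling Dynamics

There are $n$ queues and a finite set $\mathcal S\subset\mathbb Z_+^n$ of configurations, with $D=\max_{s,s'\in\mathcal S}\|s-s'\|_\infty>0$. The backlog evolves as
$$x_{t+1}=x_t-\min\{s_t,x_t\}+a_t,$$
where the arrivals $a_t\in\mathbb Z_+^n$ may depend on the past in any way. Let $y_t=x_t/\|x_t\|_1$, with $y_t=0$ when $x_t=0$. The expert chooses
$$s_t\in\arg\max_{s\in\mathcal S}\langle s,By_t\rangle ,$$
where $B$ is an unknown symmetric positive definite matrix with non-positive off-diagonal entries.

We scale $B$ so that $\sum_{i,j}|B_{ij}|=2$. This is the normalization of the loss in [1]: the triangular array used there is $b(i,i)=B_{ii}/2$ and $b(i,j)=-B_{ij}$ for $i<j$, and its entries sum to one. Let $\mathcal B$ be the closure of the set of such matrices. It is compact and convex.

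## 3. The Learning Algorithm

In slot $t$ the learner chooses an estimate $\hat B_t\in\mathcal B$, proposes $\hat s_t\in\arg\max_{s\in\mathcal S}\langle s,\hat B_ty_t\rangle$, and then observes $s_t$. In matrix form, the loss of [1] is
$$\ell_t=\langle \hat s_t-s_t,\hat B_ty_t\rangle+\langle s_t-\hat s_t,By_t\rangle. \tag{1}$$
Both terms are non-negative. The second is the shortfall of the proposal under the expert's objective.

Write $u_j$ for column $j$ of a matrix $u\in\mathbb R^{n\times n}$, use the entrywise inner product, and define
$$\mathcal U=\Big\{u:\sum_j\|u_j\|_1\le1\Big\},\qquad \mathcal G=\Big\{g:\sum_j\|g_j\|_\infty^2\le1\Big\}.$$
By the Hölder and Cauchy–Schwarz inequalities,
$$\langle g,h\rangle^2\le\sum_j\|h_j\|_1^2\qquad\text{for all } g\in\mathcal G,\ h\in\mathbb R^{n\times n}. \tag{2}$$
Let $\mathcal W=\mathcal B/2\subset\mathcal U$. With $w_t=\hat B_t/2$ and $g_t=(\hat s_t-s_t)y_t^\top/D\in\mathcal G$, we have
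$$\ell_t=2D\langle g_t,w_t-B/2\rangle.$$

Call an affine function $f$ on $\mathbb R^{n\times n}$ *admissible* if its gradient lies in $\mathcal G$ and $|f|\le2$ on $\mathcal U$. Let $\phi(a)=a-|a|/4$. Our guarantees rest on the following bound.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. On a finite filtered probability space, let $f_t$ be an $\mathcal F_{t-1}$-measurable admissible function, and let $\xi_t$ be an $\mathcal F_t$-measurable fair sign independent of $\mathcal F_{t-1}$. Then for every $T$,*
$$\mathbb E\max_{u\in\mathcal U}\sum_{t=1}^T\Big(\xi_t\phi(f_t(u))-\tfrac14|f_t(u)|\Big)\le C_1\sqrt n .$$

### 3.1 A Finite Horizon Algorithm

Let $\rho(a)=a-|a|/2$ and $\rho_{w,g}(u)=\rho(\langle g,w-u\rangle)$. For continuous $F:\mathcal W\to\mathbb R$, define
$$V_0(F)=\max_{u\in\mathcal W}F(u),\qquad V_{k+1}(F)=\min_{w\in\mathcal W}\max_{g\in\mathcal G}V_k(F+\rho_{w,g}).$$
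By induction each $V_k$ is 1-Lipschitz in the uniform norm, so the extrema are attained.

**Algorithm 1 (known horizon).** Set $F_0=0$. For $t=1,\dots,T$:

1. Choose $w_t\in\mathcal W$ minimizing $\max_{g\in\mathcal G}V_{T-t}(F_{t-1}+\rho_{w,g})$.
2. Set $\hat B_t=2w_t$, propose $\hat s_t$, and observe $s_t$.
3. Set $F_t=F_{t-1}+\rho_{w_t,g_t}$.

**Theorem 1.** *With the absolute constant $C=8C_1$, Algorithm 1 satisfies*
$$0\le\frac1T\sum_{t=1}^T\ell_t\le\frac{CD\sqrt n}{T}.$$

*Proof.* By step 1, $V_{T-t}(F_t)$ is non-increasing in $t$. Hence
$$\frac1{2D}\sum_{t=1}^T\rho(\ell_t)=F_T(B/2)\le V_T(0). \tag{3}$$
Since $\rho(\ell_t)=\ell_t/2$, it suffices to show that $V_T(0)\le2C_1\sqrt n$.

Fix $\eta>0$, $F$ and $k$, and consider the continuous functions
$$\chi_g(w)=\max\{0,\,V_k(F+\rho_{w,g})-V_{k+1}(F)+\eta\}.$$
At each $w\in\mathcal W$ one of them is positive, and by compactness finitely many $g$ suffice. Let $P_w$ give these $g$ probabilities proportional to $\chi_g(w)$. Its mean $\bar g(w)$ is continuous in $w$. By Brouwer's theorem, some $w$ equals the Euclidean projection of $w-\bar g(w)$ onto $\mathcal W$. For this $w$ and $P=P_w$:

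- (a) $\mathbb E_{g\sim P}\langle g,w-u\rangle\le0$ for every $u\in\mathcal W$;
- (b) $V_k(F+\rho_{w,g})\ge V_{k+1}(F)-\eta$ for every $g$ in the support of $P$.

Now generate a random play from $F=0$. At step $t$, take such a pair $(w_t,P_t)$ for the current $F$ and $k=T-t$. Draw $g_t^+$ and $g_t^-$ independently from $P_t$, draw a fair sign $\xi_t$, and update $F$ using $g_t^{\xi_t}$. The functions $f_t^\pm(u)=\langle g_t^\pm,w_t-u\rangle$ are admissible. Given all the selected matrices, the matrix discarded at step $t$ still has law $P_t$. Thus (b), followed by (a) and Jensen's inequality, gives
$$V_T(0)-T\eta\le\mathbb E\max_{u\in\mathcal W}\sum_t\rho(f_t^{\xi_t}(u))\le\mathbb E\max_{u\in\mathcal W}\sum_t\Big(\rho(f_t^{\xi_t}(u))-f_t^{-\xi_t}(u)\Big).$$
For either value of $\xi_t$,
$$\rho(f_t^{\xi_t})-f_t^{-\xi_t}=\Big(\xi_t\phi(f_t^+)-\tfrac14|f_t^+|\Big)+\Big(-\xi_t\phi(f_t^-)-\tfrac14|f_t^-|\Big).$$
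Apply Proposition 1 to each of the two sums and let $\eta\to0$. ∎

### 3.2 An Infinite Horizon Algorithm

Because $0\in\mathcal G$, the sequence $V_k(F)$ is non-decreasing. By the preceding proof it has a finite limit $V_\infty(F)$, and $V_\infty(0)\le2C_1\sqrt n$.

**Algorithm 2 (unknown horizon).** Run Algorithm 1 for $t=1,2,\dots$, but in step 1 choose $w_t\in\mathcal W$ so that
$$V_\infty(F_{t-1}+\rho_{w_t,g})\le V_\infty(F_{t-1})\quad\text{for all } g\in\mathcal G.$$

**Theorem 2.** *Algorithm 2 is well defined. For every expert, configuration set and arrival process,*
$$\sum_{t=1}^\infty\ell_t\le CD\sqrt n .$$

*Proof.* The sets $\{w\in\mathcal W:V_k(F+\rho_{w,g})\le V_\infty(F)\text{ for all }g\in\mathcal G\}$ are compact and decrease with $k$. They are non-empty because $V_{k+1}(F)\le V_\infty(F)$. Any point of their intersection is a valid choice. Therefore $F_T(B/2)\le V_\infty(F_T)\le V_\infty(0)$ for every $T$, and we conclude as in (3). ∎

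### 3.3 A Concentration Bound

It is shown in [1] that the fraction of slots with a large loss tends to zero. Here their number is bounded.

**Corollary 1.** *Under Algorithm 2, for every $\epsilon>0$, at most $CD\sqrt n/\epsilon$ slots ever have $\ell_t>\epsilon$.*

*Proof.* The losses are non-negative and sum to at most $CD\sqrt n$. ∎

## 4. The Martingale Bound

Throughout this section $\sigma$ ranges over the scales $1,\frac12,\frac14,\dots$. Given admissible $f_1,\dots,f_T$, let
$$E_\sigma(u)=\sum_t\min\{1,f_t(u)^2/\sigma^2\}.$$
Summing two geometric series for each $t$ gives
$$\sum_\sigma\sigma E_\sigma(u)\le4\sum_t|f_t(u)|. \tag{4}$$

A *predictor* is a randomized rule that outputs a number $p_t$ after seeing the functions $f_1,\dots,f_t$. It receives no information about $u$. The next lemma says that a predictor can nevertheless guess all the values $f_t(u)$ with a probability that is not too small.

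**Lemma 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds for all $n$ and $T$. There are functions $\Gamma_\sigma\ge0$ on $\mathcal U$ with $\sum_\sigma\sigma\Gamma_\sigma(u)\le C_\gamma\sqrt n$, and a predictor for each scale $\sigma$. For every admissible sequence and every $u\in\mathcal U$, with probability at least $\exp(-\Gamma_\sigma(u)-\gamma E_\sigma(u))$, all $t\le T$ satisfy*
$$|p_t-f_t(u)|\le5\sigma,\qquad\text{and}\qquad p_t=0\ \text{ if }\ |f_t(u)|\le\sigma. \tag{5}$$

We first deduce Proposition 1 and then prove the lemma.

### 4.1 Chaining

*Proof of Proposition 1.* Take $\eta=2^{-13}$ and $\gamma=2^{-19}$. Let $\sigma_k=2^{-k}$ for $0\le k\le k_*$, where $\sigma_{k_*}\le1/T$. Run the corresponding predictors with independent private randomness, and call their outputs $p_t^k$. Put $p_t^{-1}=0$, which always satisfies (5) with $\sigma=2$. Abbreviate $\Gamma_k=\Gamma_{\sigma_k}(u)$ and $E_k=E_{\sigma_k}(u)$, with $\Gamma_{-1}=E_{-1}=0$.

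Let $\Delta_t^k=\phi(p_t^k)-\phi(p_t^{k-1})$, and let $\mathbb E'$ average over the private randomness only. Define
$$Z_k=\mathbb E'\exp\sum_t\Big(\frac{\eta}{\sigma_k}\xi_t\Delta_t^k-\frac{\eta^2}{2\sigma_k^2}(\Delta_t^k)^2\Big).$$
This does not depend on $u$. For fixed private randomness, $\Delta_t^k$ is $\mathcal F_{t-1}$-measurable. Since $\cosh a\le e^{a^2/2}$, we get $\mathbb EZ_k\le1$, and so $\mathbb E\ln Z_k\le0$.

Fix a realization of the $f_t$ and $\xi_t$, and fix $u$. Let $A_k$ be the event that predictor $k$ satisfies (5). The function $\phi$ is $\frac54$-Lipschitz. So on $A_k\cap A_{k-1}$ we have $|\Delta_t^k|\le19\sigma_k$, and $\Delta_t^k=0$ whenever $|f_t(u)|\le\sigma_k$. Hence $\sum_t(\Delta_t^k)^2\le361\sigma_k^2E_k$ on this event. Restricting $Z_k$ to the event and applying Jensen's inequality gives
$$\mathbb E'\Big[\sum_t\xi_t\Delta_t^k\,\Big|\,A_k\cap A_{k-1}\Big]\le\frac{\sigma_k}{\eta}\big(\ln Z_k+\Gamma_k+\Gamma_{k-1}+\gamma E_k+\gamma E_{k-1}\big)+181\eta\sigma_kE_k .$$
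By independence, the left side is unchanged if we condition on all the events $A_0,\dots,A_{k_*}$. On their intersection, $\sum_k\Delta_t^k=\phi(p_t^{k_*})$ is within $7/T$ of $\phi(f_t(u))$. Summing over $k$ and using (4),
$$\sum_t\xi_t\phi(f_t(u))\le7+\frac1\eta\sum_k\sigma_k\ln Z_k+\frac{3C_\gamma}{2\eta}\sqrt n+4\Big(\frac{3\gamma}{2\eta}+181\eta\Big)\sum_t|f_t(u)|.$$
The last coefficient is less than $1/4$. Rearrange, maximize over $u$, and take expectations. ∎

### 4.2 Two Tools

The predictor is assembled from *trackers*. A tracker has a parameter $0<\pi\le1/8$ and works in a finite-dimensional space. It keeps a closed convex set $\mathcal C$, initially the whole space, and a non-negative strongly convex function $J$, which may be increased between calls. When called on an affine function $\varphi$, it does the following.

1. It finds the minimizer $v$ of $J$ on $\mathcal C$.
2. It draws an integer $k$, where each $k\ne0$ has probability $\pi^{|k|}$, and answers $\varphi(v)+2k$.
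3. It intersects $\mathcal C$ with $\{v':|\varphi(v')-\varphi(v)-2k|\le1\}$.

Given a target point $r$, call a draw *right* if $k$ is the integer nearest to $(\varphi(r)-\varphi(v))/2$, with ties broken toward zero.

**Lemma 2.** *Consider a run of $N$ calls in which every draw is right. Suppose that at each call*
$$J(v')\ge J(v)+(\varphi(v')-\varphi(v))^2\quad\text{for all }v'\in\mathcal C. \tag{6}$$
*Then each answer is within $1$ of $\varphi(r)$. The product of the probabilities of the draws is at least*
$$\exp\big(-\ln(1/\pi)\,J_{\rm end}(r)-5\pi N\big),$$
*where $J_{\rm end}$ is the final function $J$.*

*Proof.* The first claim is the definition of a right draw, and it keeps $r$ in $\mathcal C$. The value $\min_{\mathcal C}J$ is non-negative, never decreases, and ends at most at $J_{\rm end}(r)$. By (6), a draw $k\ne0$ raises it by at least $(2|k|-1)^2\ge|k|$. Thus $\sum|k|\le J_{\rm end}(r)$. Finally, a zero draw has probability $1-2\pi/(1-\pi)\ge e^{-5\pi}$. ∎

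The second tool will bound the number of abstentions.

**Lemma 3.** *Let $A$ be a self-adjoint operator on a Euclidean space with $d$ eigenvalues equal to $\zeta^2\in(0,1)$ and the rest equal to $1$. Let $0<\beta\le1/4$. Suppose that $A$ is repeatedly replaced by $A_+=A+\beta aa^\top$, where each time $|a|\le1$ and $a^\top A^{-1}a>4$. Then there are at most $\beta^{-1}d\ln\zeta^{-2}$ replacements.*

*Proof.* Let $\Psi(x)=x-1-\ln x$ for $x\le1$, and $\Psi(x)=0$ for $x\ge1$. This function is non-negative, convex and continuously differentiable, and $-\Psi'(x)\ge1/x-1$. The tangent inequality for the convex function $\operatorname{tr}\Psi$ gives
$$\operatorname{tr}\Psi(A)-\operatorname{tr}\Psi(A_+)\ge-\beta a^\top\Psi'(A_+)a\ge\beta(a^\top A_+^{-1}a-1).$$
By the Sherman–Morrison formula, $a^\top A_+^{-1}a\ge4/(1+4\beta)\ge2$. So each replacement lowers $\operatorname{tr}\Psi(A)$ by at least $\beta$. Its initial value is at most $d\ln\zeta^{-2}$. ∎

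### 4.3 A Hierarchy of Trackers

A single tracker needs few non-zero draws, but guessing their positions among $T$ slots costs about $\ln T$ each. We therefore filter the slots through a sequence of levels. Level $K$ sees few enough slots that a position costs only $O(K)$, and it needs few enough non-zero draws that these costs are summable.

*Proof of Lemma 1.* Let $K_0\ge64$ be a power of two, to be chosen at the end. The symbol $\lesssim$ hides absolute constants, which do not depend on $K_0$.

Fix $\sigma$, $u$ and the admissible sequence, and write $E=E_\sigma(u)$. For each random choice of the predictor we declare certain outcomes *right*. Only these declarations depend on $u$. The *cost* of a choice is minus the logarithm of the probability that it is right, given right earlier choices. We show that right choices imply (5), and we bound their total cost. If the set of some tracker becomes empty after a wrong choice, the predictor outputs zero from then on.

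Put
$$\mu_j=\frac{\|u_j\|_1}{\sigma\sqrt n},\qquad m_j=\min\{1,\mu_j\},\qquad \Lambda=1+n\sum_j\min\{\mu_j^{5/4},\mu_j^{1/4}\}.$$
As $\sigma$ varies, each non-zero $\mu_j$ runs through a geometric progression of ratio two. For any function $\omega\ge0$, summing over non-zero columns,
$$\sum_\sigma\sigma\sum_jn\mu_j\,\omega(\mu_j)=\sqrt n\sum_j\|u_j\|_1\sum_\sigma\omega(\mu_j). \tag{7}$$
In particular, $\sum_\sigma\sigma\Lambda\lesssim\sqrt n$.

**Step 1: rounding.** For each column $j$ the predictor draws an integer $N_j\ge1$. Each value $N\ge2$ has probability $1/(2nN(N-1))$, so the value $1$ has probability $1-1/(2n)$. It then draws $z_j$ uniformly from $\{z\in\mathbb Z^n:\|z\|_1<N_j\}$ and sets
$$\bar\mu_j=\min\{1,(N_j/n)^{2/3}\},\qquad\delta_j=(n\bar\mu_j)^{-1/2},\qquad c_j=\delta_jz_j.$$
The right value of $N_j$ is $1+\lfloor n\mu_j^{3/2}\rfloor$. The right $z_j$ is $u_j/(\sigma\delta_j)$ rounded entrywise toward zero. It is available because $\|z_j\|_1\le n\mu_j\bar\mu_j^{1/2}<N_j$.

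The columns with $N_j=1$ cost at most $1$ in total. For $N_j\ge2$, let $a$ and $b$ be the smaller and larger of $n$ and $N_j-1$. There are at most $2^a\binom{a+b}{a}\le(4eb/a)^a$ candidates for $z_j$. So column $j$ costs
$$\lesssim a^{5/6}b^{1/6}\le n\min\{\mu_j^{5/4},\mu_j^{1/4}\}.$$
Thus Step 1 costs $\lesssim\Lambda$. The last inequality also shows that at most $n^{-1/6}\Lambda$ columns have $N_j\ge2$.

From now on assume these choices are right. Then $m_j\le\bar\mu_j$ for all $j$, and $\bar\mu_j\le2m_j$ if $N_j\ge2$. The residual $r=u/\sigma-c$ satisfies
$$|r_{ij}|\le\min\{\delta_j,|u_{ij}|/\sigma\},\qquad\|r_j\|_1\le\sqrt n\,m_j,\qquad\|r_j\|_2^2\le\bar\mu_j^{1/2}. \tag{8}$$
For the second bound, note that $\delta_j=n^{-1/2}$ when $\mu_j\ge1$. The third bound follows from the first two.

The predictor knows the affine function $\varphi_t(v)=f_t(\sigma(c+v))/\sigma$, whose gradient we denote by $g_t\in\mathcal G$. Its task is to estimate $\varphi_t(r)=f_t(u)/\sigma$.

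**Step 2: column regularizers.** Let $\alpha_j=2+\ln(1/\bar\mu_j)$ and $q_j=\alpha_j/(\alpha_j-1)$. For $v\in\mathbb R^n$, put
$$R_j(v)=\alpha_jn^{2/\alpha_j}\|v\|_{q_j}^2.$$
We use the standard fact [15] that, for $1<q\le2$,
$$\|v+h\|_q^2\ge\|v\|_q^2+\langle\nabla\|v\|_q^2,h\rangle+(q-1)\|h\|_q^2.$$
Since $\|h\|_1\le n^{1/\alpha_j}\|h\|_{q_j}$, it follows that
$$R_j(v+h)\ge R_j(v)+\langle\nabla R_j(v),h\rangle+\|h\|_1^2. \tag{9}$$

Next, $n\|r_j\|_\infty\le2\bar\mu_j^{-3/2}\sqrt n\,m_j$. For $N_j\ge2$ this follows from $\|r_j\|_\infty\le\delta_j$ and $\bar\mu_j\le 2m_j$. For $N_j=1$ it follows from $\bar\mu_j^{-3/2}=n$ and (8). Interpolating between $\ell_1$ and $\ell_\infty$,
$$n^{1/\alpha_j}\|r_j\|_{q_j}\le\sqrt n\,m_j\,(2\bar\mu_j^{-3/2})^{1/\alpha_j}\le e^{3/2}\sqrt n\,m_j .$$
Therefore
$$R_j(r_j)\lesssim nm_j^2\ln(e/m_j),\qquad\sum_jR_j(r_j)\lesssim\Lambda. \tag{10}$$

**Step 3: the levels.** There is a level for each $K=K_0,2K_0,4K_0,\dots$, up to the first $K$ with $2^K\ge T$. Each level has an accuracy $\zeta<1$ and a partition of the columns into heavy, middle and light sets $H$, $M$, $L$. We suppress their dependence on $K$.

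If $2^{4K}>n$, all columns are heavy and $\zeta^2=2^{-9K}$. Otherwise we call the level *low*. A low level draws $\theta$ uniformly from $\{2^{-K-1},\dots,2^{-2K}\}$ and sets
$$\zeta^2=\theta K^{-3},\qquad H=\{j:\bar\mu_j>\theta\},\qquad L=\{j:\bar\mu_j\le\theta K^{-6}\}.$$
The remaining columns form $M$. The right value of $\theta$ is specified in Step 6, and it costs $\ln K$. At a low level every column with $N_j=1$ is light, because $n^{-2/3}\le2^{-8K/3}\le2^{-2K}K^{-6}$ for $K\ge64$. Consequently $|M|\le2^{-2K/3}\Lambda$, and heavy columns have $\mu_j>\theta/2$.

For the entries of middle columns, the level draws independent weights $Y_{ij}$ with $\Pr(Y_{ij}\ge x)=x^{-2}$ for $x\ge1$. Let $\kappa_{ij}=1+Knr_{ij}^2$. The weights are right if $Y_{ij}\ge\kappa_{ij}$ for all these entries and $\sum_iY_{ij}\le8n$ for each $j\in M$.

By (8), $\sum_i\kappa_{ij}\le n+Kn\theta^{1/2}\le2n$ for $j\in M$. Given $Y_{ij}\ge\kappa_{ij}$, the mean of $Y_{ij}$ is $2\kappa_{ij}$. So, by Markov's inequality, each column meets the second requirement with conditional probability at least $1/2$. The weights therefore cost at most $|M|\ln2+2S$, where
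$$S=\sum_{j\in M}\sum_i\ln(1+Knu_{ij}^2/\sigma^2).$$

On matrices supported on the columns $H\cup M$, define a Euclidean norm by
$$|v|^2=\sum_{j\in H}n\|v_j\|_2^2+\sum_{j\in M}\Big(\sum_iY_{ij}\Big)\sum_i\frac{v_{ij}^2}{Y_{ij}}.$$
Cauchy–Schwarz gives $|v|^2\ge\sum_j\|v_j\|_1^2$, so $|\langle g_t,v\rangle|\le|v|$ by (2). Write $v_H$ for the restriction of $v$ to the columns $H$, and similarly for other column sets. For right weights, (8) and $(\kappa-1)/\kappa\le\ln\kappa$ give
$$|r_H|^2\le n|H|,\qquad|r_M|^2\le8S/K. \tag{11}$$

**Step 4: making a prediction.** Each level keeps a set $I$ of stored slots, initially empty, and two trackers with $\pi=2^{-19K}$. Slot $t$ is offered to the levels in decreasing order of $K$ until one of them answers. A level that is offered the slot proceeds as follows.

First it calls its *light tracker* on $v\mapsto\langle g_t,v\rangle/\zeta$. This tracker works on the columns $L$, with $J(v)=\zeta^{-2}\sum_{j\in L}R_j(v_j)$ and target $r_L$. Let $\lambda_t$ be $\zeta$ times its answer, or zero if $L$ is empty. Put $\psi_t(v)=\varphi_t(v)+\lambda_t$.

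Its *main tracker* works on the columns $H\cup M$, with target $r_{H\cup M}$ and
$$J(v)=4\Big(\zeta^2|v_H|^2+|v_M|^2+K^{-2}\sum_{\tau\in I}\psi_\tau(v)^2\Big).$$
The level tests whether every $h$ supported on $H\cup M$ satisfies
$$\langle g_t,h\rangle^2\le4\Big(\zeta^2|h_H|^2+|h_M|^2+K^{-2}\sum_{\tau\in I}\langle g_\tau,h\rangle^2\Big). \tag{12}$$
If so, it calls the main tracker on $\psi_t$ and returns the answer as $\hat p_t$. Otherwise it abstains.

If every level abstains, $\hat p_t$ is the answer of a *base tracker* called on $\varphi_t$. This tracker has $J(v)=\sum_jR_j(v_j)$, target $r$, and $\pi=2^{-19K_0}$.

Finally, if $|\hat p_t|\le3$, the predictor outputs $p_t=0$, and each level that abstained adds $t$ to its set $I$. Otherwise it outputs $p_t=\sigma\hat p_t$.

Condition (6) holds for the light and base trackers by (2), (9) and first-order optimality. It holds for the main trackers by (12). Suppose that all draws are right. Then
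$$|\psi_t(r_{H\cup M})-\varphi_t(r)|\le\zeta\qquad\text{and}\qquad|\hat p_t-\varphi_t(r)|\le2 .$$
The second inequality implies (5).

**Step 5: the cost of the trackers.** Once the choices of Steps 1 and 3 are fixed, there is a unique run with right draws. We bound its cost by Lemma 2.

Every stored slot failed (12). Apply Lemma 3 in the norm $|\cdot|$, with $\beta=K^{-2}$ and with $a$ the vector representing $\langle g_t,\cdot\rangle$. This gives
$$|I|\le K^2n|H|\ln\zeta^{-2}\lesssim K^3n|H|. \tag{13}$$
We also have $n|H|\lesssim2^{8K}\Lambda$. At a low level this holds because heavy columns have $\mu_j>2^{-2K-1}$. At the other levels, $n|H|=n^2<2^{8K}$. Hence $|I|\lesssim2^{9K}\Lambda$.

A slot with $|\hat p_t|>3$ has $|\varphi_t(r)|>1$, and there are at most $E$ such slots. So a level abstains at most $|I|+E$ times. Level $K$ is offered only the slots on which level $2K$ abstains, and their number is $\lesssim2^{18K}\Lambda+E$. The same bound holds at the top level, where $T\le2^K$. The terms $5\pi N$ of Lemma 2 therefore contribute $\lesssim2^{-K}(\Lambda+E)$ at level $K$. By the same count and (10), the base tracker costs $\lesssim K_0\Lambda+2^{-K_0}E$.

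A stored slot $\tau$ has $|\varphi_\tau(r)|\le5$, so
$$\psi_\tau(r_{H\cup M})^2\le50\min\{1,\varphi_\tau(r)^2\}+2\zeta^2 .$$
Together with (11) and (13), this shows that the main tracker has
$$J_{\rm end}(r_{H\cup M})\lesssim K\zeta^2n|H|+S/K+E/K^2 .$$
For the light tracker we use (10), noting that $m_j=\mu_j$ on light columns. Since $\ln(1/\pi)\lesssim K$, all the choices of a low level together cost
$$\lesssim2^{-K/2}\Lambda+E/K+X_{K,\sigma}(\theta),$$
where
$$X_{K,\sigma}(\theta)=\ln K+\frac{\theta n|H|}{K}+\frac{K^4}{\theta}\sum_{j\in L}n\mu_j^2\ln\frac e{\mu_j}+S. \tag{14}$$
At any other level $K^2\zeta^2n|H|\le K^22^{-K}$, so the cost is $\lesssim2^{-K/2}\Lambda+E/K$.

**Step 6: summing over scales.** The quantity (14) depends on $u$ but not on the sequence $f_t$. Declare right a value of $\theta$ that minimizes it. The minimum is at most the average over the $K$ possible values. We multiply each term of (14) by $\sigma$, sum over $\sigma$, and average over $\theta$.

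- The first term gives $2\ln K\lesssim\sqrt n/K$, because $n\ge2^{4K}$.
- The second gives $\lesssim\sqrt n/K$, by (7) with $\omega(\mu)=\mu^{-1}\mathbf 1\{\mu>\theta/2\}$.
- For the third, use (7) with $\omega(\mu)=\mu\ln(e/\mu)\mathbf 1\{\mu\le\theta K^{-6}\}$. It gives $\lesssim\sqrt n\,K^{-2}\ln(eK^6/\theta)\lesssim\sqrt n/K$.
- For the fourth, at a given scale a column is middle for at most $6\log_2K$ of the $K$ values of $\theta$. Also $\sum_\sigma\sigma\ln(1+a^2/\sigma^2)\lesssim|a|$ for every real $a$. So this term gives
$$\lesssim\frac{\ln K}{K}\sqrt{Kn}\sum_{i,j}|u_{ij}|\le\frac{\ln K}{\sqrt K}\sqrt n .$$

All four bounds are summable over powers of two. Hence
$$\sum_\sigma\sigma\sum_{K\text{ low}}\min_\theta X_{K,\sigma}(\theta)\lesssim\sqrt n .$$
Adding Step 1, the base tracker and all the levels, the total cost at scale $\sigma$ is at most
$$C_0\Big(K_0\Lambda+\sum_{K\text{ low}}\min_\theta X_{K,\sigma}(\theta)\Big)+\frac{C_0}{K_0}E$$
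for an absolute constant $C_0$. Choose $K_0\ge C_0/\gamma$, and let $\Gamma_\sigma(u)$ be the first summand. Then $\sum_\sigma\sigma\Gamma_\sigma(u)\lesssim K_0\sqrt n$, as required. ∎

## 5. A Matching Lower Bound

In PCS an adversary cannot change the available configurations from slot to slot. In the following construction it uses the backlog instead to single out two competing configurations in each slot.

**Theorem 3.** *Let $n\ge15$, $T\ge1$ and $D\ge1$ be integers. There are a set $\mathcal S\subset\{0,D\}^n$ and a feasible backlog sequence with the following property. For every rule that chooses $\hat s_t\in\mathcal S$ from the current backlog and past observations, possibly at random, some expert $B$ forces*
$$\mathbb E\sum_{t=1}^T\langle s_t-\hat s_t,By_t\rangle\ge10^{-4}D\sqrt{\min\{T,n\}} .$$
*Consequently, by (1) and Theorem 2, the minimax total loss is $\Theta(D\sqrt n)$ for every $T\ge n$.*

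*Proof.* Let $k\ge1$ be the largest power of two with $m=k^4\le\min\{T,n/15\}$. Then $m\ge\min\{T,n\}/240$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. List the grid $\{1,\dots,k\}^4$ in snake order as $\tau_1,\dots,\tau_m$, so that consecutive points differ by at most one in each coordinate.

We use five control queues $0,\dots,4$, and $2m$ queues labelled $(i,+)$ and $(i,-)$ for $i\le m$. For each $l=1,\dots,4$ we also use a group $P_l$ of $k^2$ queues and a group $Q_l$ of $k$ queues. This is at most $15m\le n$ queues. Any others stay empty and unserved.

The set $\mathcal S$ has one configuration $s^{t,\alpha}$ for each $t\le m$ and $\alpha=\pm1$. It equals $D$ on the following queues and zero elsewhere:

- all five control queues;
- the queues $(i,\alpha h_t(i))$ for $i\le m$;
- the first $\tau_t(l)^2$ queues of $P_l$ and the first $k-\tau_t(l)$ queues of $Q_l$, for each $l$.

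For $t\le m$ let $x_t=ke_0+\sum_{l=1}^4\tau_t(l)e_l$. Every configuration removes at least one customer from each control queue, so this sequence is produced by non-negative arrivals. After slot $m$ we keep the backlog constant.

Draw independent fair signs $\xi_1,\dots,\xi_m$ and put $v=m^{-1/2}\sum_t\xi_th_t$. Then $\|v\|_2^2=m$, so $\|v\|_1\le m$. Also $\langle h_t,v\rangle=\sqrt m\,\xi_t$. Define a symmetric matrix $B^0$ by
$$B^0_{(i,\pm),0}=-\frac{\max\{\pm v_i,0\}}m,\qquad B^0_{q,0}=-\frac2{k^2}\ \ (q\in P_l),\qquad B^0_{q,l}=-\frac4k\ \ (q\in Q_l),$$
with all other off-diagonal pairs zero. Let each diagonal entry be $1/n$ plus the sum of the absolute off-diagonal entries in its row. Then $B^0$ is strictly diagonally dominant and hence positive definite. The displayed entries have total absolute value at most $1+8+16=25$, so $\sum_{i,j}|B^0_{ij}|\le101$. The normalized expert is therefore $B=\beta B^0$ with $\beta\ge2/101$.

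Using $\max\{a,0\}=(|a|+a)/2$ and $k^2=\sqrt m$, and completing the square, we obtain
$$\frac{\langle s^{t',\alpha},B^0x_t\rangle}{Dk}=c_t-\frac{\alpha\xi_{t'}}{2\sqrt m}-\frac2{\sqrt m}\|\tau_{t'}-\tau_t\|_2^2,$$
where $c_t$ does not depend on $(t',\alpha)$. The unique maximizer is $s^{t,-\xi_t}$, and every other configuration is lower by at least $1/\sqrt m$. Since $\|x_t\|_1\le5k$, any proposal $\hat s_t\ne s_t$ has shortfall at least $2D/(505\sqrt m)$.

The observations available when $\hat s_t$ is chosen depend only on $\xi_1,\dots,\xi_{t-1}$. Thus $\hat s_t\ne s_t$ with probability at least $1/2$ for each $t\le m$. Later shortfalls are non-negative, so the expected total is at least
$$\frac{D\sqrt m}{505}\ge10^{-4}D\sqrt{\min\{T,n\}}.$$
Some fixed choice of signs attains at least this average. ∎

## 6. Extensions

Master [1] asked how approximate maximization affects emulation. Suppose that $s_t$ and $\hat s_t$ come within $\varepsilon_t$ and $\hat\varepsilon_t$ of maximizing $\langle s,By_t\rangle$ and $\langle s,\hat B_ty_t\rangle$ respectively. Then $\ell_t\ge-\varepsilon_t-\hat\varepsilon_t$. Our bound $\sum_t\rho(\ell_t)\le CD\sqrt n/2$ did not use the sign of $\ell_t$. Since $|a|=2\rho(a)+4\max\{-a,0\}$, both algorithms satisfy
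$$\sum_{t=1}^T|\ell_t|\le CD\sqrt n+4\sum_{t=1}^T(\varepsilon_t+\hat\varepsilon_t)$$
without knowing the errors. Related guarantees for an imperfect expert appear in [5, 9].

The upper bound uses the backlog only through $\|y_t\|_2\le1$. It therefore also holds with $y_t=x_t/\|x_t\|_2$, which can make the loss larger by a factor of up to $\sqrt n$.

The configuration set may also change adversarially from slot to slot, provided its $\ell_\infty$ diameter stays at most $D$. Finally, $\mathcal W$ may be any compact convex subset of $\mathcal U$ containing $B/2$. So the estimates can be required to respect prior knowledge such as a sparsity pattern.

## 7. Conclusions and Future Work

We have shown that the minimax total loss of emulating a projective cone scheduler is $\Theta(D\sqrt n)$ once the horizon reaches $n$. A deterministic algorithm attains this order without knowing the horizon or anything about the arrivals.

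The main remaining question is computational. Our algorithms evaluate a minimax recursion, and the constant $C$ is large. The best bound that we know for an efficient algorithm is still the $O(D\sqrt n\ln n)$ that follows from [9].

A second question concerns short horizons. For $T$ much smaller than $n$, Theorem 3 and the fixed-horizon bound of [1] still differ by a factor of up to $\sqrt{\ln n}$.
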